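\documentclass[notitlepage,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{objective}{Objective}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal G}
\newcommand{\C}{\mathcal C}
\newcommand{\N}{\mathcal N}
\newcommand{\Rt}{\mathcal S}
\newcommand{\sure}{\trianglelefteq}

\title{On the Price of Cohesion in the Synchronization of Second-Order Systems with Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how closely a team of second-order agents can follow an arbitrary desired velocity of magnitude at most $V$, known only to some of them, when prescribed pairs of agents must stay within given distances despite delays and packet loss. The agents share a clock, start at rest at one point, run deterministic protocols, and interact only through packets on a fixed directed graph rooted at a leader. The constrained pairs form a connected graph. The distances must be respected whenever the data on each link are at most $H$ sampling periods old, while tracking is evaluated when they are eventually at most $h\le H$ periods old. We find the optimal worst-case asymptotic position error exactly, and show that, as $H\to\infty$, it equals
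\[
VH\sum_{r=0}^{R-1}\Big(1-\frac{1}{Vh\lambda_r}\Big)_{+}+O(1).
\]
Here $R$ is the largest distance from the leaders, and $\lambda_r$ is the worst-case rate of travel needed to visit a sequence of graph balls of radius $r$. If the distances must be respected for every finite $H$, then synchronization at every constant desired velocity is possible if and only if the graph is strongly connected and $V$ does not exceed the speed limit $1/(h\lambda_0)$. The lower bounds hold for arbitrary agent dynamics and packets of any size. The matching schemes assume exact tracking of smooth references, and extend to uncertain Euler-Lagrange systems with an arbitrarily small increase of the allowed distances.
\end{abstract}

\section{Introduction}

Synchronization of mechanical systems over imperfect communication links has been studied extensively. For Euler-Lagrange agents on directed graphs, adaptive schemes are available for constant delays \cite{Nuno} and for irregular delays \cite{APT14}. Abdessameud, Polushin and Tayebi \cite{APT15} consider a more demanding setting, in which time-stamped packets are sent at discrete instants and may be delayed or lost. Their scheme aims at a common position and a constant desired velocity known only to some leaders. It requires a spanning tree rooted at a leader and a bound, which may be conservative, on the duration of communication blackouts. They leave the case of a variable desired velocity for future work.

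Later results treat variable references that are generated by a linear model \cite{ATP17,AT16}. The model may also be uncertain, at least when communication is ideal \cite{WangHuang}. In coordinated path following \cite{Ghab} and in recent work on formation tracking \cite{Bi}, the path is supplied to every vehicle in advance. None of this covers a command that cannot be predicted, such as one issued by a human operator.

A second issue is what happens \emph{during} a blackout. Agents that carry a common load must stay close to each other at all times, a property that we call cohesion. A leader that executes a new command at once may leave behind a follower that has not received it. A leader that waits until delivery is guaranteed pays for the worst-case blackout, even when the network is working well. This raises the question of the best compromise among all possible controllers.

Related questions have been studied in distributed computing. Simultaneous actions require common knowledge, which unreliable links cannot provide \cite{HM}, and \cite{VL} gives a quantitative version for randomized protocols. Ben-Zvi and Moses \cite{BZM} characterize nested and common knowledge under known delay bounds by causal structures called centipedes and brooms. Gonczarowski and Moses \cite{GM} obtain time-optimal responses to a single trigger under pairwise timing constraints; see also \cite{Gon}. These are the works closest to ours in method. They concern the timing of discrete actions, and do not give the tracking error or the speed of a moving team.

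In this paper, we solve the cohesive tracking problem for arbitrary bounded desired velocities. We consider deterministic protocols for agents that share a clock, start together at rest, and interact only through packets. First, we construct a scheme that minimizes the worst-case position error of every follower in every admissible pattern of delays and losses, apart from an arbitrarily short part of each sampling period (Theorem~\ref{thm:path}). We then find the optimal asymptotic error when cohesion is required under a blackout bound $H$ and the network eventually satisfies a bound $h\le H$ (Theorem~\ref{thm:opt}). The main result evaluates this optimum, up to a term that is bounded in $H$, on every graph rooted at a leader (Theorem~\ref{thm:formula}). Finally, we add cohesion for every finite $H$ to the constant-velocity objective of \cite{APT15}. A spanning tree is then no longer sufficient, and there is a sharp speed limit that no amount of dead reckoning can overcome (Theorem~\ref{thm:speed}). The schemes are designed for agents that track smooth references exactly, and are then applied to uncertain Euler-Lagrange systems. Those for finite $H$ use knowledge of the graph and may be expensive to compute, whereas the one that reaches the speed limit is a simple recursion.

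\section{Background}

\subsection{Graph theory}

Let $\G=(\N,\mathcal E)$ be a directed graph on $\N=\{1,\dots,n\}$, $n\ge2$, where $(j,i)\in\mathcal E$ is a link from $j$ to $i$. Write $d(j,i)$ for the length of a shortest directed path from $j$ to $i$, with $d(j,i)=\infty$ if there is none. A root is a node with a path to every node. We assume that the set $\Rt$ of roots is nonempty. Any node with a path to a root is itself a root. Set
\[
\Delta:=\max_{i,j\in\Rt}d(i,j),\qquad r_0:=\max_{j\in\N}\min_{i\in\Rt}d(i,j).
\]
Thus $r_0=0$ if and only if $\G$ is strongly connected.

A \emph{cohesion graph} $\C$ is a connected undirected graph on $\N$, without loops, with a tolerance $\varepsilon_{ij}=\varepsilon_{ji}>0$ on each edge. It need not be related to $\G$. A \emph{word} is a walk $w=(j_1,\dots,j_q)$, $q\ge1$, in $\C$, and its cost is
\[
c(w):=\sum_{l=1}^{q-1}\varepsilon_{j_lj_{l+1}}.
\]
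Only finitely many words have cost below a given number. Fix $c_0$ such that any two nodes, equal or not, are the ends of a word with at least two letters and cost at most $c_0$. Any two words can then be \emph{joined} into one word at an extra cost of at most $c_0$. Throughout, $|\cdot|$ is the Euclidean norm and $a_+:=\max\{a,0\}$.

\subsection{Chasing rates and preliminary result}

For an integer $r\ge r_0$ and a word $w$, define
\begin{equation}\label{Lambda}
\Lambda_r(w):=\min\Big\{\sum_{l=1}^{q-1}d(\nu_l,\nu_{l+1}):\ \nu_l\in\Rt,\ d(\nu_l,j_l)\le r\text{ for all }l\Big\}.
\end{equation}
This is the length of a shortest walk among the roots that comes within distance $r$ of $j_1,\dots,j_q$, in this order. Let $g_r(c):=\max\{\Lambda_r(w):c(w)\le c\}$. The following result is proved in Appendix~\ref{app:rate}.

\begin{proposition}\label{prop:rate}
For $r\ge r_0$, the limit $\lambda_r:=\lim_{c\to\infty}g_r(c)/c$ exists and is finite, and
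\begin{equation}\label{rate}
\lambda_rc-\Delta\le g_r(c)\le\lambda_r(c+c_0),\qquad c\ge0.
\end{equation}
If $\G$ is strongly connected, then
\begin{equation}\label{lambda0}
\lambda_0=\max\frac{d(j_1,j_2)+\dots+d(j_q,j_1)}{\varepsilon_{j_1j_2}+\dots+\varepsilon_{j_qj_1}}>0,
\end{equation}
where the maximum is over closed walks $(j_1,\dots,j_q,j_1)$ of $\C$ with $q\ge2$ and $j_1,\dots,j_q$ distinct.
\end{proposition}

We call $\lambda_r$ the \emph{chasing rate} at radius $r$, and set $\lambda_r:=\infty$ for $0\le r<r_0$. The rates are nonincreasing in $r$. We use the conventions $1/\infty=0$, $1/0=\infty$ and $\infty\cdot0=0$.

\section{Problem Formulation}

\subsection{System Model}

The agents obey
\begin{equation}\label{model}
\dot p_i=v_i,\qquad \dot v_i=F_i(p_i,v_i,u_i),\qquad p_i(0)=v_i(0)=0,\qquad i\in\N,
\end{equation}
with $p_i\in\mathbb R^m$. Each agent measures only its own state. Fix $V>0$. A \emph{command} is a measurable desired velocity $v_d:[0,\infty)\to\mathbb R^m$ with $|v_d(t)|\le V$, and its path is $P(t):=\int_0^tv_d(\varsigma)\,d\varsigma$. The leaders $i\in\mathcal L$ observe the command causally. The other agents are followers. The following assumption is in force throughout.

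\begin{assumption}\label{as:graph}
Some leader is a root of $\G$, and there is at least one follower.
\end{assumption}

We represent the command by an extra node $0$, with $d(0,0):=0$, $d(0,j):=\min_{i\in\mathcal L}d(i,j)$ and $d(j,0):=\infty$ for $j\in\N$. The triangle inequality remains valid. Put $R:=\max_{j\in\N}d(0,j)\ge1$.

\subsection{Communication Process}

The agents share a clock, and the sampling period is the unit of time. Nonnegative integer times are called slots. At slot $k$, a packet with stamp $k$ is sent on each link. A \emph{pattern} $\omega$ assigns to each packet an arrival slot strictly later than its stamp, or $\infty$ if the packet is lost. Packets may arrive out of order.

For an integer $H\ge1$, let $\Omega_H$ be the set of patterns with the following property:
\begin{equation}\label{blackout}
\text{on each link, by each slot $k\ge H$, a packet with stamp at least $k-H$ has arrived.}
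\end{equation}
The number $H$ plays the role of the blackout bound $h^*$ of \cite{APT15}. For example, \eqref{blackout} holds with $H=k^*+\bar\tau-1$ if one of any $k^*$ consecutive packets arrives within $\bar\tau$ slots. For $1\le h\le H$, let $\Omega_{H,h}$ consist of the patterns in $\Omega_H$ that satisfy \eqref{blackout} with $h$ in place of $H$ at all sufficiently large slots. Finally, $\Omega_\infty:=\bigcup_H\Omega_H$ describes a blackout bound that is finite but unknown.

A \emph{protocol} is any family of deterministic causal rules by which each agent chooses its input and the contents of its packets. An agent may use its own state, the packets it has received with their arrival slots and, if it is a leader, the command up to the present. We assume unique closed-loop solutions on $[0,\infty)$. Memory and packet size are unrestricted, and the rules may depend on all the problem data.

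\subsection{Problem statement}

\begin{definition}
For $1\le H\le\infty$, a protocol is \emph{$H$-cohesive} if $|p_i(t)-p_j(t)|\le\varepsilon_{ij}$ for all edges of $\C$, all $t\ge0$, all commands and all $\omega\in\Omega_H$.
\end{definition}

\begin{objective}\label{obj1}
Given $h\le H<\infty$ and $E>0$, find an $H$-cohesive protocol such that $p_i(t)-p_j(t)\to0$ and $\limsup_{t\to\infty}|p_i(t)-P(t)|\le E$ for all $i,j\in\N$, all commands and all $\omega\in\Omega_{H,h}$.
\end{objective}

\begin{objective}\label{obj2}
Given $h$, and admitting only constant commands, find an $\infty$-cohesive protocol such that $p_i(t)-p_j(t)\to0$ and $v_i(t)\to v_d$ for all $i,j\in\N$, all $|v_d|\le V$ and all $\omega\in\Omega_h$.
\end{objective}

Objective~\ref{obj2} is the leader objective of \cite{APT15} with cohesion added. As in that paper, we separate the generation of references from local tracking. The next assumption is used only to construct protocols, and none of the lower bounds needs it.

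\begin{assumption}\label{as:track}
Each agent can achieve $p_i\equiv x_i$ for any smooth reference $x_i$ that starts at rest at the origin and is available online together with its derivatives.
\end{assumption}

This holds for double integrators and for fully actuated systems with known models. It is relaxed in Section~\ref{sec:EL}.

\section{Synchronization Scheme Design}

All agents will move along the commanded path. At slot $k$, agent $i$ computes a \emph{budget} $b_i(k)$, which specifies how much of the command it may safely execute. Fix $1\le H\le\infty$ and $\omega\in\Omega_H$.

\subsection{Design of the budgets}

An \emph{event} is a pair $(\nu,k)$ of a node $\nu\in\N\cup\{0\}$ and a slot $k$. Events are connected by three kinds of arcs:
\begin{itemize}
\item $(\nu,k)\to(\nu,k+1)$ for every $\nu$;
\item $(0,k)\to(i,k)$ for every leader $i$;
\item $(j,\kappa)\to(i,k)$ if the packet with stamp $\kappa$ on the link $(j,i)$ arrives at slot $k$.
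\end{itemize}
Write $z\preceq z'$ if there is a path, possibly empty, from $z$ to $z'$. The \emph{past} of $z'$ consists of all $z\preceq z'$ and the arcs between them. By induction on $k$, the trajectory of agent $i$ on $[0,k+1)$ is determined, under any protocol, by the past of $(i,k)$ and the command. If packets forward everything that their senders know, then agent $i$ knows this past at slot $k$.

Write $(\nu,s)\sure(\nu',k)$ if $s+H\,d(\nu,\nu')\le k$. This relation expresses guaranteed delivery. It is transitive, it does not depend on $\omega$, and by \eqref{blackout} it implies $\preceq$.

\begin{definition}\label{def:served}
A word $w=(j_1,\dots,j_q)$ is \emph{served from $s$ by slot $k$} if there are events
\[
(0,s)\preceq z_1\preceq\dots\preceq z_q\qquad\text{with}\qquad z_l\sure(j_l,k),\quad l=1,\dots,q.
\]
Let $A(w,k)$ be the largest such $s\in\{0,\dots,k\}$, or $0$ if there is none.
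\end{definition}

Such a chain is a centipede in the sense of \cite{BZM}. It certifies that $j_q$ knows that $j_{q-1}$ knows that \dots\ $j_1$ knows the command up to time $s$. In particular, the one-letter word $(i)$ is served exactly when $(0,s)\preceq(i,k)$. Put $A_i(k):=A((i),k)$ and define
\begin{equation}\label{budget}
b_i(k):=\min\big\{A(w,k)+c(w)/V:\ w\text{ ends at }i\big\}.
\end{equation}
The form of \eqref{budget} is borrowed from McShane's extension formula \cite{McShane}. The budgets have the following properties.
\begin{itemize}
\item[B.1] $b_i(k)$ is nondecreasing in $k$, and $0\le b_i(k)\le A_i(k)$.
\item[B.2] Agent $i$ can compute $b_i(k)$ at slot $k$.
\item[B.3] $|b_i(k)-b_j(k)|\le\varepsilon_{ij}/V$ on each edge of $\C$.
\end{itemize}
Property B.1 is immediate. Property B.2 holds because a chain serving a word that ends at $i$ lies in the past of $(i,k)$. For B.3, append $i$ to a word that ends at $j$. This adds $\varepsilon_{ij}$ to the cost and cannot increase $A$, so $b_i(k)\le b_j(k)+\varepsilon_{ij}/V$.

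All our lower bounds rest on the next statement. It is a version of the centipede theorem of \cite{BZM} adapted to the present model, and is proved in Appendix~\ref{app:chain}.

\begin{proposition}\label{prop:chain}
Let $0\le s\le k$, and suppose that $w=(j_1,\dots,j_q)$ is not served from $s$ by slot $k$ in $\omega\in\Omega_H$. Then there are an index $1\le l_0\le q$ and patterns $\omega_{l_0},\dots,\omega_q=\omega$ in $\Omega_H$, all with the same arrivals before slot $s$, with the following property. For every protocol, every $t\in[k,k+1)$, and any commands $v^+,v^-$ that agree on $[0,s-1]$ (no condition if $s=0$),
\begin{equation}\label{chain}
\big|p_{j_q}(t;\omega,v^+)-p_{j_q}(t;\omega,v^-)\big|
\le\sum_{\pm}\sum_{l=l_0}^{q-1}\big|p_{j_{l+1}}(t;\omega_l,v^\pm)-p_{j_l}(t;\omega_l,v^\pm)\big|.
\end{equation}
In particular, the left side is at most $2c(w)$ for an $H$-cohesive protocol.
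\end{proposition}

\subsection{Design of the reference trajectories}\label{sec:ref}

The agents share three design parameters: a continuous nondecreasing schedule $\varphi$ with $0\le\varphi(t)\le t$, a rate limit $\gamma\in[1,\infty]$, and a smooth kernel $\rho\ge0$ of integral one supported in $(0,\tau)$. Let $\bar P$ be the piecewise linear interpolant of the samples $P(0),P(1),\dots$. Agent $i$ uses
\begin{align}
\sigma_i(t)&:=\inf_{0\le\varsigma\le t}\Big[\min\{b_i(\lfloor\varsigma\rfloor),\varphi(\varsigma)\}+\gamma(t-\varsigma)\Big],\label{progress}\\
x_i(t)&:=\int_0^\tau\rho(\varsigma)\,\bar P\big(\sigma_i(t-\varsigma)\big)\,d\varsigma,\label{reference}
\end{align}
with $\sigma_i(t):=0$ for $t<0$.

By B.1, $\sigma_i(t)\le A_i(\lfloor t\rfloor)$, so the required samples of $P$ have reached agent $i$. Together with B.2, this shows that $x_i$ is an admissible reference for Assumption~\ref{as:track}. By B.3, $|\sigma_i-\sigma_j|\le\varepsilon_{ij}/V$. Since $\bar P$ is $V$-Lipschitz, it follows that
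\begin{equation}\label{cohesive}
|x_i(t)-x_j(t)|\le\varepsilon_{ij}\quad\text{on each edge of $\C$, for all $t$.}
\end{equation}
Hence the scheme is $H$-cohesive for every choice of the parameters. Also, $\bar P(\sigma)$ is a convex combination of $P(\lfloor\sigma\rfloor)$ and $P(\lceil\sigma\rceil)$, which gives
\begin{equation}\label{interp}
|\bar P(\sigma)-P(t)|\le V(t-\sigma)\qquad\text{whenever }0\le\sigma\text{ and }\lceil\sigma\rceil\le t.
\end{equation}
If $\gamma<\infty$, then $\sigma_i$ is nondecreasing and $\gamma$-Lipschitz, and therefore
\begin{equation}\label{bounds}
|\dot x_i|\le\gamma V,\qquad|\ddot x_i|\le\gamma V\|\dot\rho\|_{L^1}.
\end{equation}
Dilating $\rho$ makes the acceleration bound as small as desired. Note that this subsection has used only B.1--B.3.

\subsection{Main results}

We first show that the budgets \eqref{budget} cannot be improved in any pattern. Below, $\xi\in\mathbb R^m$ is a fixed unit vector.

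\begin{theorem}\label{thm:path}
Let $1\le H\le\infty$.
\begin{itemize}
\item[i)] For every $H$-cohesive protocol and every $\omega\in\Omega_H$,
\[
\sup_{v_d}|p_i(t)-P(t)|\ge V\big(t-b_i(k)\big),\qquad t\in[k,k+1),
\]
whenever $b_i(k)<k$. This includes every follower $i$ at every slot $k\ge1$.
\item[ii)] Under Assumption~\ref{as:track}, the scheme \eqref{budget}, \eqref{progress}, \eqref{reference} with $\varphi(t)=t$, $\gamma=\infty$ and any $\tau\in(0,1)$ is $H$-cohesive. For all $\omega\in\Omega_H$, all commands and all $i,k$, it satisfies $|p_i(t)-P(t)|\le V(t-b_i(k))$ on $[k+\tau,k+1)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $w$ attain the minimum in \eqref{budget}, and put $a:=A(w,k)<k$. Then $w$ is not served from $a+1$ by slot $k$. Let $v^\pm$ vanish on $[0,a]$ and equal $\pm V\xi$ afterwards. At time $t$, the two commanded paths are $2V(t-a)$ apart. By Proposition~\ref{prop:chain}, the two positions of agent $i$ are at most $2c(w)$ apart. One of the two errors is therefore at least $V(t-a)-c(w)=V(t-b_i(k))$. For a follower and $k\ge1$, we have $b_i(k)\le A_i(k)\le k-1$. This proves i).

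In ii), $\sigma_i=b_i(k)$ on $[k,k+1)$, so $x_i=\bar P(b_i(k))$ on $[k+\tau,k+1)$. The claim follows from \eqref{cohesive} and \eqref{interp}.
\end{proof}

Now fix $1\le h\le H<\infty$. A \emph{route} for a word $w=(j_1,\dots,j_q)$ is a sequence $\nu_1,\dots,\nu_q$ in $\N\cup\{0\}$. Put $\nu_0:=0$ and $L_l:=d(\nu_0,\nu_1)+\dots+d(\nu_{l-1},\nu_l)$, and define
\begin{align}
\alpha(w)&:=\min_{\text{routes}}\ \max_{1\le l\le q}\big\{hL_l+H\,d(\nu_l,j_l)\big\},\label{alpha}\\
D(H,h)&:=1+\max_w\big\{\alpha(w)-c(w)/V\big\}.\label{D}
\end{align}
The route $\nu_l\equiv0$ shows that the integer $\alpha(w)$ is at most $HR$, so the maximum in \eqref{D} exists. A word consisting of one follower has $\alpha\ge1$. Hence $D\ge2$, and every maximizing word has $\alpha\ge1$.

\begin{theorem}\label{thm:opt}
Let $1\le h\le H<\infty$ and $D:=D(H,h)$.
\begin{itemize}
\item[i)] Under Assumption~\ref{as:track}, Objective~\ref{obj1} is achievable for every $E>VD$. Specifically, take $\varphi(t)=(t-D)_+$, $1<\gamma<\infty$ and any $\tau>0$. For every command and every $\omega\in\Omega_{H,h}$, after a finite time all positions coincide and $|p_i(t)-P(t)|\le V(D+\tau)$.
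\item[ii)] Objective~\ref{obj1} is not achievable for any $E<VD$. This remains true if the requirement $p_i-p_j\to0$ is dropped and cohesion is weakened to $\limsup_{t\to\infty}|p_i-p_j|\le\varepsilon_{ij}$ for each edge of $\C$, each command and each $\omega\in\Omega_H$.
\end{itemize}
\end{theorem}

\begin{proof}
i) Let $\omega\in\Omega_{H,h}$. For all sufficiently large $s$, we have $(\nu,s)\preceq(\nu',s+h\,d(\nu,\nu'))$ whenever $d(\nu,\nu')<\infty$. The events $z_l=(\nu_l,s+hL_l)$ along an optimal route then show that $w$ is served from $s$ by slot $s+\alpha(w)$. Since $\alpha\le HR$, for all large $k$ we obtain $A(w,k)\ge k-\alpha(w)$ simultaneously for all words. Thus $b_i(k)\ge k+1-D$.

The minimum inside \eqref{progress} therefore equals $\varphi(\varsigma)$ for all $\varsigma$ beyond some $t_1$. The values $\varsigma\le t_1$ contribute at least $\gamma(t-t_1)$, which eventually exceeds $t$. Hence $\sigma_i(t)=t-D$ for all $i$ and all large $t$. The claim follows from \eqref{reference}--\eqref{interp}.

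ii) Consider a protocol with the weakened cohesion property. Let $w=(j_1,\dots,j_q)$ be a maximizer in \eqref{D}, and fix $\eta\in(0,1)$. We build a pattern and a command in stages, starting with $k_0=0$ and $v_d(0)=0$.

Suppose that the arrivals up to slot $k_0$ and the command on $[0,k_0]$ have been fixed, consistently with \eqref{blackout}. Define the \emph{regular extension} $\omega$ by letting every remaining packet, with stamp $\kappa$, arrive at slot $\max\{\kappa+h,k_0+1\}$. It belongs to $\Omega_H$ and has blackout bound $h$ after slot $k_0$. Set
\[
s:=k_0+1,\qquad k:=k_0+\alpha(w),\qquad t:=k+1-\eta.
\]
Packets with stamps at least $s$ take exactly $h$ slots. A chain serving $w$ from $s$ by slot $k$ would thus give a route with $s+hL_l+Hd(\nu_l,j_l)\le k$ for all $l$, contrary to \eqref{alpha}. So Proposition~\ref{prop:chain} applies. Let $v^\pm$ continue the given command with the value $\pm V\xi$ after $k_0$. There are two cases.
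\begin{itemize}
\item[(a)] Some term on the right of \eqref{chain} exceeds its tolerance by more than $\eta$. We adopt the pattern and the command of that term up to time $k+1$.
\item[(b)] Otherwise, the left side of \eqref{chain} is at most $2c(w)+2q\eta$, while the commanded paths are $2V(\alpha(w)+1-\eta)$ apart at time $t$. For one of the two commands, the error of agent $j_q$ at time $t$ is at least $VD-(V+q)\eta$. We adopt that command and the regular extension up to time $k+1$.
\end{itemize}
Both choices preserve what was fixed earlier. The next stage starts with $k_0:=k+1$.

In the limit we obtain one command and one pattern in $\Omega_H$. By causality, all the inequalities found above hold in this run. Weakened cohesion allows case (a) only finitely often. Hence the pattern lies in $\Omega_{H,h}$, and $\limsup|p_{j_q}-P|\ge VD-(V+q)\eta$. This exceeds $E$ if $\eta$ is small.
\end{proof}

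The optimization \eqref{D} ranges over words whose length grows with $H$. The next theorem solves it up to a bounded term.

\begin{theorem}\label{thm:formula}
There is a constant $K$, depending on $\G$, $\mathcal L$, the cohesion graph with its tolerances, $V$ and $h$, but not on $H$, such that
\begin{equation}\label{formula}
\left|D(H,h)-H\sum_{r=0}^{R-1}\Big(1-\frac1{Vh\lambda_r}\Big)_+\right|\le K\qquad\text{for all }H\ge h.
\end{equation}
\end{theorem}

\begin{proof}
Write $\mu_r:=1/(Vh\lambda_r)\in[0,\infty]$. This sequence is nondecreasing and vanishes for $r<r_0$. Below, $O(1)$ denotes quantities bounded independently of $H$ and of the word. The idea is that each time a route spends $H$ slots travelling, the radius within which it must approach the remaining letters drops by one.

\emph{Upper bound.} It suffices to consider a word $w$ with $\alpha(w)\ge1$. Put $a:=\alpha(w)-1<HR$ and
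\[
t_r:=\min\{H,(a-rH)_+\},\qquad 0\le r<R.
\]
Then $\sum_rt_r=a$, and $\sum_{r'\ge r}t_{r'}=a-rH$ whenever $t_r>0$. Call $r$ \emph{usable} if $r\ge r_0$ and $t_r>h(\Delta+\lambda_rc_0)$. For usable $r$, let
\[
\bar c_r:=\frac{t_r/h-\Delta}{\lambda_r}-c_0\in(0,\infty].
\]
By \eqref{rate}, a word of cost at most $\bar c_r$ has $\Lambda_r\le t_r/h-\Delta$. This also holds if $\lambda_r=0$, since then $\Lambda_r\equiv0$.

Go through the usable $r$ in decreasing order. Each time, cut from what remains of $w$ the longest prefix of cost at most $\bar c_r$. Suppose that this exhausts $w$. For the piece associated with $r$, choose nodes that attain \eqref{Lambda}, and concatenate these choices into a route. The first node of each piece is at distance at most $\Delta$ from the preceding node. For the first piece, this uses the fact that some leader is a root. The piece associated with $r$ thus adds at most $t_r$ to $hL_l$, and its letters satisfy
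\[
hL_l+Hd(\nu_l,j_l)\le\sum_{r'\ge r}t_{r'}+rH=a.
\]
This contradicts $\alpha(w)=a+1$.

So $w$ is not exhausted. Every $\bar c_r$ is therefore finite, and each piece together with the following step costs more than $\bar c_r$. Consequently $c(w)\ge\sum_{r\text{ usable}}\bar c_r$, and
\[
\alpha(w)-\frac{c(w)}V\le1+\sum_{r\text{ usable}}\Big(t_r-\frac{\bar c_r}V\Big)+\sum_{r\text{ not usable}}t_r.
\]
For usable $r$, we have $t_r-\bar c_r/V=(1-\mu_r)t_r+O(1)$. For $r<r_0$, we have $t_r\le H=H(1-\mu_r)$. For the remaining $r$, we have $t_r=O(1)$. In all three cases the contribution is at most $H(1-\mu_r)_++O(1)$, which proves the upper bound.

\emph{Lower bound.} Let $R'$ be the number of indices $0\le r<R$ with $\mu_r<1$. These indices are $0,\dots,R'-1$, and we may assume $R'\ge1$. For $r_0\le r<R'$ we have $0<\lambda_r<\infty$, so \eqref{rate} provides a word $w_r$ with
\[
\Lambda_r(w_r)\ge H/h,\qquad c(w_r)\le(H/h+\Delta)/\lambda_r=VH\mu_r+O(1).
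\]
Form $w$ by joining the following words, in this order:
\begin{itemize}
\item a single agent $f$ with $d(0,f)=R$;
\item the words $w_{R'-1},\dots,w_{r_0}$, if $R'>r_0$;
\item a single agent $j^*$ at distance $r_0$ from $\Rt$;
\item a single root.
\end{itemize}
Then $c(w)/V\le H\sum_{r<R'}\mu_r+O(1)$. It remains to show that $\alpha(w)\ge R'H$.

Suppose that some route satisfies $hL_l+Hd(\nu_l,j_l)<R'H$ for all $l$. The letter $f$ forces $\nu_1\ne0$. Since the route has finite length, no later node is $0$. Each $\nu_l$ then has a path to the last letter, which is a root, so the whole route lies in $\Rt$.

Assume that $hL_l\ge(R'-1-r)H$ at the first letter of $w_r$, which is trivial for $r=R'-1$. Throughout $w_r$ we then have $Hd(\nu_l,j_l)<(r+1)H$, that is, $d(\nu_l,j_l)\le r$. So the route travels at least $\Lambda_r(w_r)\ge H/h$ within $w_r$, and $hL_l\ge(R'-r)H$ at its last letter. By induction, $hL_l\ge(R'-r_0)_+H$ at the letter $j^*$. At that letter we also have $d(\nu_l,j^*)\ge r_0$. Hence $hL_l+Hd(\nu_l,j^*)\ge R'H$, a contradiction.
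\end{proof}

Theorems~\ref{thm:opt} and~\ref{thm:formula} give the exact cost of a conservative blackout bound. Each radius $r<R$ contributes a fraction of one worst-case blackout to the lag of the team. If $r<r_0$, the fraction is one whatever the tolerances, because no acknowledgment can return from outside $\Rt$. If $r\ge r_0$, acknowledgments and tolerances together reduce the fraction, and remove it once $Vh\lambda_r\le1$. By \eqref{bounds}, imposing any positive bound on the accelerations adds only a term $V\tau$, independent of $H$, to the error.

The optimal error stays bounded as $H\to\infty$ exactly when $Vh\lambda_0\le1$. We now show that the same threshold applies to constant commands, although a single packet describes such a command completely.

\begin{theorem}\label{thm:speed}
Let $h\ge1$. Under Assumption~\ref{as:track}, the following statements are equivalent.
\begin{itemize}
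\item[i)] $\G$ is strongly connected and $V\le1/(h\lambda_0)$, with $\lambda_0$ given by \eqref{lambda0}.
\item[ii)] Some $\infty$-cohesive protocol keeps $p_i-P$ bounded for every $i$, every command and every $\omega\in\Omega_h$.
\item[iii)] Objective~\ref{obj2} is achievable.
\end{itemize}
The protocols in ii) and iii) can be chosen independent of $h$, with speeds at most $V$ and arbitrarily small accelerations. The necessity of i) does not require Assumption~\ref{as:track}.
\end{theorem}

\begin{proof}
\emph{Necessity.} Take $H=\infty$. Let $\omega\in\Omega_h$ deliver the packets with stamps $h-1,2h-1,\dots$ after one slot, and lose all others. Let $w$ be a word that begins with a follower. In a chain serving $w$, the event $z_1$ belongs to that follower. No later event belongs to node $0$, so each $z_l$ belongs to $j_l$. Packets arrive only at positive multiples of $h$. Hence $w$ is not served from $0$ by slot $k$ if
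\begin{equation}\label{unserved}
h\sum_{l<q}d(j_l,j_{l+1})>k.
\end{equation}
For each $k$, there is such a word $w_k$ with $c(w_k)\le k/(h\lambda_0)+O(1)$. If $\G$ is strongly connected, this follows from \eqref{rate} after joining a follower to the front. Otherwise $\lambda_0=\infty$, and we take one fixed word that begins with a follower and visits a node outside $\Rt$ before a root. The sum in \eqref{unserved} is then infinite.

Apply Proposition~\ref{prop:chain} with $s=0$, $t=k$ and $v^\pm\equiv\pm V\xi$. Under either ii) or iii), every agent satisfies $p_i(k)=\pm Vk\xi+o(k)$. Therefore
\[
2Vk-o(k)\le2c(w_k)\le\frac{2k}{h\lambda_0}+O(1).
\]
Thus $V\le1/(h\lambda_0)$. Since $V>0$, the rate $\lambda_0$ is finite, and $\G$ is strongly connected.

\emph{Sufficiency.} For $j\ne i$, let $\pi_{ij}(k)<k$ be the last slot $s$ with $(j,s)\preceq(i,k)$, or $-1$ if there is none. Replace the budgets \eqref{budget} by
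\begin{equation}\label{recursion}
\beta_i(k):=\min\Big\{A_i(k),\ \min_{j:\,\{i,j\}\in\C}\big[\beta_j(\pi_{ij}(k))+\varepsilon_{ij}/V\big]\Big\},\qquad\beta_j(-1):=0.
\end{equation}
Property B.1 follows by induction on $k$. Property B.2 holds if each agent forwards $A_i(k)$ and the latest stamped budget that it knows of each agent. Monotonicity gives $\beta_i(k)\le\beta_j(k)+\varepsilon_{ij}/V$, which is B.3. So Section~\ref{sec:ref} applies, and \eqref{cohesive} holds in every pattern.

Let $\omega\in\Omega_h$. Then $\pi_{ij}(k)\ge k-h\,d(j,i)$ and $A_j(k)\ge k-hR$. Follow the minimizers in \eqref{recursion} backwards until the first alternative is selected or slot $-1$ is reached. This yields a word $w$ ending at $i$ and an integer $k_1\ge k-h\Lambda_0(w)$ such that $\beta_i(k)\ge c(w)/V+k_1-hR$. By \eqref{rate} and i), we have $h\Lambda_0(w)\le(c(w)+c_0)/V$. Hence
\[
\varsigma-\beta_i(\lfloor\varsigma\rfloor)\le B:=1+hR+c_0/V\qquad\text{for all }\varsigma\ge0.
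\]
Take $\gamma=1$, so that \eqref{progress} becomes
\[
t-\sigma_i(t)=\sup_{0\le\varsigma\le t}\max\big\{\varsigma-\beta_i(\lfloor\varsigma\rfloor),\ \varsigma-\varphi(\varsigma)\big\}.
\]
The choice $\varphi(t)=t$ gives $|p_i-P|\le V(B+\tau)$, which proves ii). The choice $\varphi(t)=(t-\sqrt t)_+$ gives $\sigma_i(t)=t-\sqrt t$ for all $i$ and $t\ge B^2$. The positions then eventually coincide, and $v_i\to v_d$ for a constant command, which proves iii). Neither protocol uses $h$, and \eqref{bounds} gives the bounds on speed and acceleration.
\end{proof}

\begin{remark}
Recursion \eqref{recursion} is a min-plus system of the kind used for network synchronizers \cite{Awerbuch}, and growth rates of such systems are classically given by cycle ratios \cite{BCOQ}. The content of Theorem~\ref{thm:speed} is that no other protocol is faster. Agents that are already cruising at a common velocity need no communication to continue. Above the speed limit, however, they cannot reach that state without risking a loss of cohesion.
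\end{remark}

\begin{remark}
For a constant command, the packets used by \eqref{recursion} contain one velocity and $O(n)$ scalars. For finite $H$ and $k\ge HR$, every word is served from $k-HR$. The budget \eqref{budget} therefore depends only on the last $HR$ sampling periods and on words of cost at most $VHR$. It is a finite computation, but no polynomial-time implementation is claimed.
\end{remark}

\section{Application to Euler-Lagrange systems}\label{sec:EL}

Suppose that \eqref{model} takes the form
\begin{equation}\label{EL}
M_i(p_i)\dot v_i+C_i(p_i,v_i)v_i+G_i(p_i)=u_i,
\end{equation}
with the following standard properties.
\begin{itemize}
\item[P.1] $M_i$ is symmetric and bounded, $M_i\ge m_0I$ for a known $m_0>0$, and $\dot M_i-2C_i$ is skew symmetric.
\item[P.2] $M_i\dot y+C_iy+G_i=Y_i(p_i,v_i,y,\dot y)\theta_i$, with a known regressor $Y_i$ and an unknown constant vector $\theta_i$ of known norm bound $\bar\theta$.
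\item[P.3] $C_i$ and $Y_i$ are bounded, uniformly in $p_i$, when their other arguments are bounded.
\end{itemize}
Let $x_i$ be given by \eqref{reference} with $\gamma<\infty$. Put $\tilde p_i:=p_i-x_i$, $v_{r_i}:=\dot x_i-\tilde p_i$ and $e_i:=v_i-v_{r_i}$. We use the adaptive law of Slotine and Li \cite{SL},
\begin{equation}\label{SLlaw}
u_i=Y_i\hat\theta_i-e_i,\qquad\dot{\hat\theta}_i=-\Gamma Y_i^\top e_i,\qquad\hat\theta_i(0)=0,
\end{equation}
where $Y_i=Y_i(p_i,v_i,v_{r_i},\dot v_{r_i})$ and $\Gamma>0$ is a scalar gain.

\begin{corollary}
Consider the agents \eqref{EL} under P.1--P.3, without Assumption~\ref{as:track}.
\begin{itemize}
\item[i)] For every $E>VD(H,h)$ and $\delta>0$, Objective~\ref{obj1} is achievable with tolerances $\varepsilon_{ij}+2\delta$ at all times and $\varepsilon_{ij}$ in the limit. It is not achievable in this sense for any $E<VD(H,h)$.
\item[ii)] Objective~\ref{obj2}, with the original tolerances, is achievable if $Vh\lambda_0<1$ and is not achievable if $Vh\lambda_0>1$.
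\end{itemize}
\end{corollary}

\begin{proof}
The function $W_i=\frac12e_i^\top M_ie_i+\frac1{2\Gamma}|\hat\theta_i-\theta_i|^2$ satisfies $\dot W_i=-|e_i|^2$. Since $e_i(0)=0$, we get $|e_i|\le\bar\theta/\sqrt{\Gamma m_0}$, which is at most $\delta$ for large $\Gamma$. From $\dot{\tilde p}_i=-\tilde p_i+e_i$ and $\tilde p_i(0)=0$, it follows that $|\tilde p_i|\le\delta$. By \eqref{bounds} and P.3, $\dot e_i$ is bounded. As $e_i$ is square integrable, Barbalat's lemma gives $e_i\to0$, and hence $\tilde p_i\to0$ and $\dot{\tilde p}_i\to0$. Part i) now follows from Theorem~\ref{thm:opt}.

For ii), suppose that $\chi:=Vh\lambda_0<1$. Generate the references with tolerances $\chi\varepsilon_{ij}$, for which condition i) of Theorem~\ref{thm:speed} holds with equality, and choose $2\delta\le(1-\chi)\min\varepsilon_{ij}$. The negative statement is the necessity part of Theorem~\ref{thm:speed}.
\end{proof}

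\section{Examples}

We evaluate the results on three families of networks, each with a single leader and a common tolerance $\varepsilon$.

First, let $\G$ be a tree with all links directed away from the leader. Then $r_0=R$, and $D(H,h)=RH+O(1)$ for every cohesion graph and every $\varepsilon$. To leading order, the team must wait for a worst-case blackout on every hop of the longest branch.

Next, let $\G$ be a tree of diameter $\Delta$ with two-way links, and let $\C$ be complete. Then $\lambda_r=(\Delta-2r)_+/\varepsilon$. Indeed, a word that alternates between the ends of a longest path forces at least $\Delta-2r$ steps between consecutive letters. Conversely, if $2r\le\Delta$, deleting all leaves $r$ times gives a subtree of diameter $\Delta-2r$ that is within distance $r$ of every node. If $2r>\Delta$, a center is within distance $r$ of every node. Since $R\ge\Delta/2$, Theorem~\ref{thm:formula} gives
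\[
D(H,h)=H\sum_{0\le r<\Delta/2}\Big(1-\frac{\varepsilon}{Vh(\Delta-2r)}\Big)_++O(1).
\]
Consider, for instance, five agents on a path led from one end. With one-way links, the coefficient of $H$ is $4$. With two-way links, it tends to $2$ as $\varepsilon\to0$, equals $1/2$ at $\varepsilon=2Vh$, and vanishes for $\varepsilon\ge4Vh$.

Finally, let $\G$ be any connected graph with two-way links, and let $\C$ have the same edges. By \eqref{lambda0}, $\lambda_0=1/\varepsilon$. For a sampling period of $T$ seconds, the speed limit is $\varepsilon/(hT)$, regardless of the number of agents. If $\C$ is complete instead, the limit falls to $\varepsilon/(\Delta hT)$.

\section{Conclusion}

We determined the optimal worst-case tracking error of a cohesive team that follows an arbitrary bounded desired velocity over links with delays and packet loss. Its growth with the assumed blackout bound is governed by the chasing rates of the graph. When cohesion is required for every finite bound, synchronization at a constant desired velocity needs strong connectivity and is subject to a sharp speed limit. These results concern deterministic protocols for agents that share a clock, start together at rest and cannot sense one another. Randomized protocols, and efficient computation of the optimal budgets for a finite blackout bound, remain to be studied.

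\appendix

\section{Proof of Proposition~\ref{prop:rate}}\label{app:rate}

Join $N$ copies of a word that attains $g_r(c)$. The result costs at most $N(c+c_0)$ and has $\Lambda_r\ge Ng_r(c)$.

Conversely, let $c>0$, and cut a word of cost at most $Nc$ greedily into longest consecutive pieces of cost at most $c$. Each piece other than the last, together with the following step, costs more than $c$. So there are at most $N$ pieces. Optimal walks for consecutive pieces can be connected in at most $\Delta$ steps, which gives $g_r(Nc)\le N(g_r(c)+\Delta)$.

Since $g_r$ is nondecreasing, we conclude that
\[
\frac{g_r(c)}{c+c_0}\le\liminf_{y\to\infty}\frac{g_r(y)}y\le\limsup_{y\to\infty}\frac{g_r(y)}y\le\frac{g_r(c)+\Delta}c,\qquad c>0.
\]
Letting $c\to\infty$ along a sequence that realizes the lower limit shows that the limit exists. The same inequalities give \eqref{rate} for $c>0$, and the case $c=0$ is trivial.

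If $\G$ is strongly connected, then $\Lambda_0(w)=\sum_ld(j_l,j_{l+1})$. Repeating a maximizing closed walk shows that $\lambda_0$ is at least the right side of \eqref{lambda0}. The reverse inequality holds because the steps of any word can be partitioned into closed walks of the stated kind and at most $n-1$ further steps. \qed

\section{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

If $H=\infty$, replace it by a finite $H>k$ such that $\omega\in\Omega_H$. This does not change the relation $\sure$ on events up to slot $k$. So let $H$ be finite. We construct, by induction on $q$, patterns $\omega_{l_0},\dots,\omega_q=\omega$ in $\Omega_H$, with the same arrivals before slot $s$, such that:
\begin{itemize}
\item[(a)] $(0,s)$ is not in the past of $(j_{l_0},k)$ in $\omega_{l_0}$;
\item[(b)] for $l_0\le l<q$, the past of $(j_{l+1},k)$ is the same in $\omega_l$ and $\omega_{l+1}$.
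\end{itemize}

If $(0,s)\not\preceq(j_q,k)$ in $\omega$, take $l_0=q$. This is always the case when $q=1$.

Otherwise, let $Z$ be the union of the past of $(j_q,k)$ and all events at slots before $s$. This set is closed under predecessors in $\omega$. For each agent $i$, let $k_i$ be the last slot with $(i,k_i)\in Z$, or $-1$ if there is none. Define a pattern $\omega'$ as follows. A packet that arrives at an event of $Z$ in $\omega$ keeps its arrival slot. Any other packet addressed to $i$, with stamp $\kappa$, arrives at slot $\max\{\kappa+H,k_i+1\}$.

The arrivals at events of $Z$ are unchanged. Hence so are the past of $(j_q,k)$ and the arrivals before slot $s$. Moreover, $\omega'\in\Omega_H$. Indeed, on a link into $i$, property \eqref{blackout} is inherited from $\omega$ at slots $k'\le k_i$. At a slot $k'>k_i$ with $k'\ge H$, the packet with stamp $k'-H$ has arrived. The arcs of $\omega'$ also have the following property:
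\begin{quote}
an arc that ends in $Z$ is an arc of $\omega$ and starts in $Z$, and every other arc $z\to z'$ satisfies $z\sure z'$.
\end{quote}

We claim that $(j_1,\dots,j_{q-1})$ is not served from $s$ by slot $k$ in $\omega'$. Suppose that it is, and take a path in $\omega'$ from $(0,s)\in Z$ through the corresponding events $z_1,\dots,z_{q-1}$. Let $z$ be the last event of this path that belongs to $Z$. Up to $z$, the path lies in $Z$ and is a path of $\omega$. The slot of $z$ is at least $s$, so $z\preceq(j_q,k)$ in $\omega$. Each $z_l$ that comes after $z$ satisfies $z\sure z_l\sure(j_l,k)$. Replace all such $z_l$ by $z$, and put $z_q:=(j_q,k)$. The resulting chain serves $w$ in $\omega$, a contradiction. The induction hypothesis, applied to the shorter word and $\omega_{q-1}:=\omega'$, completes the construction.

Since $s\le k$, property (a) implies that $j_{l_0}$ is a follower, and that its past in $\omega_{l_0}$ contains no event of a leader at slot $s$ or later. Hence $p_{j_{l_0}}(t;\omega_{l_0},v^+)=p_{j_{l_0}}(t;\omega_{l_0},v^-)$. By (b), $p_{j_{l+1}}(t;\omega_{l+1},v^\pm)=p_{j_{l+1}}(t;\omega_l,v^\pm)$ for $l_0\le l<q$. The triangle inequality now gives \eqref{chain}. \qed

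\end{document}
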